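# On the Limits of Global Identifiability in Multimodal Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Multimodal contrastive learning is often analyzed through an alignment–entropy objective, whose minimizers have been stated to recover shared latent variables up to an invertible map. Cai et al. showed that recovery is in general only local: distinct latent states can receive the same representation. We determine how far their guarantee can be strengthened. For $n$ retained variables uniform on a cube, a smooth minimizer with Jacobian norm at most $L$ confuses effectively at most $\sqrt n\,L^{n-1}$ latent states. We construct minimizers that confuse at least $(L/C)^{n-1}$, where $C$ is an absolute constant. The same exponent holds for Gaussian and other regular latent laws. A bounded Jacobian therefore does not give global recovery. A uniformly continuous Jacobian does, provided the latent density is continuous and positive on a closed box. Finally, for independent variables, adding misaligned caption sources to a complete one lowers the exponent, and $\lceil\log_2 n\rceil$ such sources are necessary and sufficient to make every minimizer invertible.

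## 1 Introduction

Identifiability theory asks which latent variables can be read back from a learned representation. A common argument for paired data has two parts: alignment removes what the views do not share, and entropy maximization preserves what they do share [2, 3, 4]. Cai et al. [1] apply it to captions that omit some semantic variables (*selection bias*) and alter others (*perturbation bias*). They prove that optimal representations depend only on the variables affected by neither bias.

The second part of the argument has been read in two ways. Earlier analyses infer from a uniform output law that the map from shared variables to representations is invertible [2, 3, 4]. The revised version of [1] shows that only local invertibility follows, and exhibits smooth $k$-to-one minimizers. Those examples have unbounded derivatives. They leave open whether the failure survives a Lipschitz constraint, and [1, Appx. D.2] explicitly leaves the boundary behavior on a closed cube untreated. This leads to our question:

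> *How many latent states can an optimal representation confuse, and what regularity reduces that number to one?*

We answer both parts by studying the boundary of the latent domain. The Jacobian determinant of a smooth minimizer cannot change sign, so the number of overlapping sheets is controlled by an $(n-1)$-dimensional quantity. If the Jacobian is also continuous up to the boundary of a box, the faces of the box prevent any overlap.

**Contributions.** Related work is discussed in Appx. A, and all proofs are in Appx. B.

- We bound the information lost by any smooth $L$-Lipschitz minimizer and construct a matching example (Thm. 4.1).
- We prove global identifiability on boxes under a uniformly continuous Jacobian (Thm. 4.2). Neither the condition on the Jacobian nor positivity of the density at the boundary can be dropped.
- We extend global recovery to near-minimizers and find the exact exponent under several caption sources (§4.2).

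## 2 Preliminaries: The Alignment–Entropy Objective

Write $Q=(0,1)^n$ and $K=[0,1]^n$. For smooth image and text encoders $f_x,f_t$ with values in $Q$, the population objective of [1] is

$$
\mathcal L(f_x,f_t)=\mathbb E\,|f_x(\mathbf x)-f_t(\mathbf t)|-\tfrac12\big(H(f_x(\mathbf x))+H(f_t(\mathbf t))\big).
$$

Here $|\cdot|$ is the Euclidean norm and $H$ is differential entropy. On $Q$, $-H$ is the KL divergence from the uniform law, so all three terms of $\mathcal L$ are nonnegative. Matrices carry the operator norm $\|\cdot\|$.

## 3 Problem Formulation via the Retained-Block Map

### 3.1 The Latent Variable Model

We use the model of [1]. Semantic variables $\mathbf s$ and modality-specific variables $\mathbf m_x,\mathbf m_t$ form three independent vectors, with a.e. positive densities on simply connected open sets. Images are $\mathbf x=g_x(\mathbf s,\mathbf m_x)$.

Captions describe a selected index set $\mathbb I_\theta$, of which a proper subset $\mathbb I_\rho$ may be perturbed. A random set $A\subseteq\mathbb I_\rho$ is drawn independently of the latents and contains each index of $\mathbb I_\rho$ with positive probability. The coordinates in $A$ are redrawn from a smooth, strictly positive conditional density given $\mathbf s_A$, and the result $\tilde{\mathbf s}_{\mathbb I_\theta}$ stays in the latent domain. Then $\mathbf t=g_t(\tilde{\mathbf s}_{\mathbb I_\theta},\mathbf m_t)$. Both generators are diffeomorphisms.

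The *retained block* is $\mathbf c=\mathbf s_{\mathbb I_\theta\setminus\mathbb I_\rho}$. It has dimension $n$, open domain $\Omega$ and density $p$. As in [1], its Darmois map $\mathbf d:\Omega\to Q$, the vector of sequential conditional CDFs, is assumed smooth.

**Fact 3.1** ([1, Thm. 4.1 and its proof]). *The minimum of $\mathcal L$ is $0$. A pair of smooth encoders attains it if and only if $f_x(\mathbf x)=f_t(\mathbf t)=h(\mathbf c)$ a.s. for a smooth $h:\Omega\to Q$ such that $h(\mathbf c)$ is uniform.*

Every such $h$ is realized by composing it with the retained coordinates of $g_x^{-1}$ and $g_t^{-1}$. We therefore call $h$ itself a *minimizer*.

### 3.2 Ambiguity and Model Assumptions

**Assumption 3.1** (Regular retained density). $\Omega$ is convex, $p$ is continuous and positive on $\Omega$, and $\mathbb E|\log p(\mathbf c)|<\infty$. Moreover $p$, extended by zero, has finite total variation:

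$$
V(p)=\sup\Big\{\int p\,\operatorname{div}X:\ X\in C_c^1(\mathbb R^n;\mathbb R^n),\ |X|\le1\Big\}<\infty .
$$

The retained variables may be dependent. By Lem. B.1, the law of $\mathbf c$ given $h(\mathbf c)$ is discrete.

**Definition 3.1** (Ambiguity). $\operatorname{Amb}(h)$ is the expected Shannon entropy of the conditional law of $\mathbf c$ given $h(\mathbf c)$.

Thus $e^{\operatorname{Amb}(h)}$ is the effective number of latent states that share a representation. It equals one exactly when $h$ is injective.

## 4 Global Identifiability under Cross-Modal Misalignment

### 4.1 How Far Local Identifiability Can Be Strengthened

**Theorem 4.1** (Sharp ambiguity of Lipschitz minimizers). *Suppose Asm. 3.1 holds.*

**(i)** *Every minimizer with $\|Dh\|\le L$ satisfies*

$$
\operatorname{Amb}(h)\le (n-1)\log L+H(\mathbf c)+\log\frac{V(p)}{2\sqrt n}.
$$

**(ii)** *There is an absolute constant $C$ with the following property. If $\|D\mathbf d\|\le\ell$, then for every $L\ge\ell$ some minimizer with $\|Dh\|\le L$ satisfies*

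$$
\operatorname{Amb}(h)\ge (n-1)\log\frac{L}{C\ell}.
$$

*In particular, if $\mathbf c$ is uniform on $Q$, then for all $n\ge1$ and $L\ge1$,*

$$
(L/C)^{n-1}\ \le\ \sup_{\text{minimizers with }\|Dh\|\le L}e^{\operatorname{Amb}(h)}\ \le\ \sqrt n\,L^{n-1}.
$$

*Remark 4.1.* Smoothness saves exactly one power of $L$. For integer $L$, applying a piecewise-linear zigzag with slopes $\pm L$ to each coordinate preserves the uniform law and confuses $L^n$ states. In our smooth example, the lost information is coarse: the representation is independent of which cell of a rectangular grid contains $\mathbf d(\mathbf c)$.

**Theorem 4.2** (Global identifiability on boxes). *Let $\Omega$ be a bounded open box, or the image of one under a $C^1$ diffeomorphism defined near its closure. Suppose $p$ extends to a continuous positive function on $\overline\Omega$. Then every minimizer with uniformly continuous $Dh$ extends to a $C^1$ diffeomorphism from $\overline\Omega$ onto $K$.*

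*Remark 4.2.* No properness, injectivity or boundary values are assumed. The theorem uses only the uniformity of $h(\mathbf c)$, so under its hypotheses it also supplies the invertibility step in [2, 3, 4]. By Thm. 4.1(ii), "uniformly continuous" cannot be weakened to "bounded" for any $n\ge2$. Ex. 5.3 shows that positivity at the boundary is also needed.

### 4.2 Insights into Global Recovery for Practice

**Corollary 4.1** (Global recovery by near-minimizers). *Let $\mathbf s,\mathbf m_x,\mathbf m_t$ range over bounded open boxes, and let $p$ be continuous and positive on $\overline\Omega$. For all $M,\delta>0$ there is $\varepsilon>0$ such that the following holds. If the first and second derivatives of $f_x\circ g_x$ and $f_t\circ g_t$ are bounded by $M$, and $\mathcal L(f_x,f_t)\le\varepsilon$, then some homeomorphism $R:K\to\overline\Omega$ satisfies*

$$
|R(f_x(\mathbf x))-\mathbf c|\le\delta,\qquad |R(f_t(\mathbf t))-\mathbf c|\le\delta
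$$

*for every image–text pair.*

> **Insight 4.1** (Control the variation of the Jacobian). Limiting the Jacobian norm still permits exponentially many confused states at zero loss, once $L>C\ell$. On a box, also limiting second derivatives makes a sufficiently small loss a guarantee of approximate global recovery.

Next, suppose each image has captions from sources $a=0,\dots,m$, with retained sets $I_a$. Source $0$ is complete, so $\mathbf c=\mathbf s$ and $I_0=[n]$. Using fixed content selectors as in [4], train one image encoder with

$$
\sum_{a=0}^m\mathcal L\big((f_x)_{I_a},f_{t,a}\big).
$$

Let $r$ be the number of distinct patterns $\pi(i)=\{a:i\in I_a\}$ for $i\in[n]$.

**Corollary 4.2** (Ambiguity under several caption sources). *Let the semantic variables be independent, each with a smooth density satisfying Asm. 3.1. Over global minimizers $f_x(\mathbf x)=h(\mathbf s)$ of the summed loss,*

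$$
\sup_{\|Dh\|\le L}\operatorname{Amb}(h)=(n-r)\log L+O(1)\qquad(L\to\infty).
$$

*With no bound on derivatives, all global minimizers are injective if and only if $r=n$. The smallest $m$ for which this can hold is $\lceil\log_2n\rceil$.*

> **Insight 4.2** (Misalignment reduces ambiguity). Complete captions alone give the largest exponent, $n-1$. Each further group of variables separated by selection or perturbation bias removes one power of $L$. This applies to Gaussian latents, which Thm. 4.2 does not cover.

## 5 Examples

**Example 5.1** (Gaussian latents). For $\mathbf c\sim\mathcal N(0,I_n)$, we have $V(p)=\mathbb E|\mathbf c|\le\sqrt n$ and $\ell=(2\pi)^{-1/2}$. Hence, for $L\ge\ell$,

$$
(n-1)\log\frac{\sqrt{2\pi}\,L}{C}\le\sup_{\|Dh\|\le L}\operatorname{Amb}(h)\le(n-1)\log L+\frac n2\log(2\pi e)-\log2 .
$$

The exponent is the same for the dependent Gaussians simulated in [1], whose Darmois maps are also Lipschitz.

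**Example 5.2** (Dependent bounded latents). In the Causal3DIdent model of [1], spotlight position, spotlight color and background color are an invertible linear image of three independent uniform variables. Thm. 4.2 applies to a retained block with this law.

**Example 5.3** (Finitely many boundary zeros). There is a density on the closed square that is smooth, vanishes only at finitely many boundary points, and admits an a.e. two-to-one minimizer with uniformly continuous Jacobian. See Appx. B.6.

## 6 Conclusion

Under a Lipschitz bound $L$, the local guarantee of [1] improves to recovery up to order $L^{n-1}$ candidates, and no further. Unique recovery follows from a uniformly continuous Jacobian on a box with positive density, or from logarithmically many differently misaligned caption sources when the variables are independent.

# Appendix

## A Related Work

**Identifiability through entropy maximization.** The closest work is [1], which gives the local theorem and the non-Lipschitz $k$-to-one example. It also notes that a proper map with nonsingular Jacobian is globally invertible. Other recovery results use a specific law for noisy positive pairs [5, 6], or bi-Lipschitz generators and decoders with perfect reconstruction [7]. To our knowledge, the sharp exponent in Thm. 4.1 and the statement of Thm. 4.2 are new.

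**Global inversion.** Classical criteria assume properness or injective boundary values [9]. Simon et al. [8] use the faces of the hypercube to study maps already assumed to be diffeomorphisms. In Thm. 4.2, the main task is to derive the preservation of faces from the preservation of measure.

**Tools taken from elsewhere.** Ambiguity is Ruelle's folding entropy [10], and formula (1) below is known [11, 12]. Lem. B.2 uses the classical divergence structure of the Jacobian determinant; see [13]. Piecewise-linear volume-preserving maps are studied in [14], and generating functions are a standard device for area-preserving maps. Our binary recursion resembles Gromov's construction of thick tori [15]. Separating pointed cones from cones containing lines by an exponential integral is the idea behind Lawrence's valuation [16]. Cor. 4.2 uses the intersection principle of [4] and binary separating families, as in intervention design [17].

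## B Proofs

### B.1 Lemmas

**Lemma B.1** (Sheet weights). *Let $p$ be continuous and positive on $\Omega$, and let $h:\Omega\to K$ be $C^1$ with $h(\mathbf c)$ uniform. Then $|\det Dh|\ge p$ everywhere. For a.e. $y$, the law of $\mathbf c$ given $h(\mathbf c)=y$ is discrete, with mass $w(x)=p(x)/|\det Dh(x)|$ at each $x\in h^{-1}(y)$. If $\mathbb E|\log p(\mathbf c)|<\infty$, then*

$$
\operatorname{Amb}(h)=H(\mathbf c)+\mathbb E\log|\det Dh(\mathbf c)|.\tag{1}
$$

*Proof.* For a closed ball $B\subset\Omega$,

$$
\int_Bp\le\Pr\big(h(\mathbf c)\in h(B)\big)=\operatorname{vol}h(B)\le\int_B|\det Dh|.
$$

Shrinking $B$ gives the first claim. Thus $h$ is a local diffeomorphism, and $\Omega$ splits into countably many Borel sets on which $h$ is injective. Changing variables on each gives, for measurable $\varphi\ge0$,

$$
\mathbb E\varphi(\mathbf c)=\int_K\sum_{x\in h^{-1}(y)}w(x)\varphi(x)\,dy .
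$$

This identifies the conditional law. Since $w\le1$, we may take $\varphi=-\log w$, which gives (1). ∎

**Lemma B.2** (Signed volume). *Let $\Omega$ be convex, $V(p)<\infty$, and $g:\Omega\to Q$ a $C^1$ map with $\|Dg\|\le L$. Then*

$$
|\mathbb E\det Dg(\mathbf c)|\le \frac{V(p)}{2\sqrt n}\,L^{n-1}.
$$

*Proof.* By convexity, $g$ is $L$-Lipschitz. Extend it to $\mathbb R^n$ through the nearest-point projection onto $\overline\Omega$, and mollify. This gives smooth maps $g_\epsilon:\mathbb R^n\to K$ with $\|Dg_\epsilon\|\le L$ and $Dg_\epsilon\to Dg$ pointwise on $\Omega$.

Let $o$ be the center of $K$, and put $X=\operatorname{adj}(Dg_\epsilon)(g_\epsilon-o)$. The rows of a cofactor matrix of a Jacobian are divergence-free (Piola's identity), so $\operatorname{div}X=n\det Dg_\epsilon$. Also $|X|\le\frac{\sqrt n}2L^{n-1}$. Multiplying $X$ by expanding cutoffs and using the definition of $V(p)$ gives

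$$
n\Big|\int p\det Dg_\epsilon\Big|\le \tfrac{\sqrt n}{2}L^{n-1}V(p).
$$

Dominated convergence completes the proof. ∎

**Lemma B.3** (A cylinder fills the square). *There is a smooth injective map $\Psi:(\mathbb R/\mathbb Z)\times(0,1)\to(0,1)^2$ with image of full measure, $\det D\Psi=1$, and $C_0:=\sup\|D\Psi\|<\infty$. It extends smoothly to the boundary circles except at six points.*

*Proof.* **Step 1** (A piecewise-linear map). On the closed cylinder put $a_j=(j/4,0)$ and $b_j=(j/2,1)$. In the square let

$$
P_0=(0,0),\ P_1=(1,0),\ P_2=(1,1),\ P_3=(0,1),\quad R_0=(\tfrac14,\tfrac14),\ R_1=(\tfrac34,\tfrac34).
$$

Triangulate the cylinder by $a_0a_1b_0$, $a_1b_1b_0$, $a_1a_2b_1$ and their translates by $(\frac12,0)$. Let $\Psi_0$ be affine on each triangle, with $a_j\mapsto P_{j\bmod4}$ and $b_j\mapsto R_{j\bmod2}$.

The three listed triangles and their images are positively oriented, with areas $\frac18,\frac14,\frac18$. These images tile the half of the square below its diagonal. The other three are their rotations by $\pi$ about the center. So $\Psi_0$ has determinant $1$ and maps the open cylinder bijectively onto the open square minus the segment $R_0R_1$. All six vertices lie on the boundary circles.

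**Step 2** (Smoothing one edge). Near an interior edge, choose coordinates by a similarity so that the edge is $(0,1)\times\{0\}$. The two adjacent affine maps agree on it and have equal determinants. On these two triangles, therefore, $\Psi_0=T\circ S$ with $T$ affine and

$$
S(x,y)=(x+\lambda y_+,\,y),\qquad y_+=\max(y,0).
$$

Fix a smooth $\gamma$ with $\gamma(t)=t_+^2/2$ for $|t|\ge1$. For small $\eta>0$ put $\omega(x)=\eta x(1-x)$ and $\Lambda=\{0<x<1,\ |y|<\omega(x)\}$. Define $G=\omega^2\gamma(y/\omega)$ on the strip $0<x<1$, and $G=y_+^2/2$ elsewhere. On the strip, with $t=y/\omega$,

$$
G_y=\omega\gamma',\quad G_x=\omega\omega'(2\gamma-t\gamma'),\quad G_{yy}=\gamma'',\quad G_{xy}=\omega'(\gamma'-t\gamma''),
$$

$$
G_{xx}=(\omega'^2+\omega\omega'')(2\gamma-t\gamma')-\omega'^2\,t(\gamma'-t\gamma'').
$$

Both $2\gamma-t\gamma'$ and $\gamma'-t\gamma''$ vanish for $|t|\ge1$. Hence all second derivatives are bounded, and $G_x$ and $G_y-y_+$ are $O(\omega)$. For small $\eta$ we also have $|\lambda G_{xy}|\le\frac12$. Set

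$$
\alpha(x,y)=(x,\ y+\lambda G_x),\qquad\beta(x,y)=(x+\lambda G_y,\ y).
$$

These maps are continuous, and outside $\Lambda$ they equal the identity and $S$, respectively. The first is strictly increasing along vertical lines and the second along horizontal lines, so both are bijections of the plane. On the strip, both are smooth with bounded derivatives and the same determinant $1+\lambda G_{xy}\ge\frac12$.

Since $\alpha$ preserves the strip, $\tilde S=\beta\circ\alpha^{-1}$ is smooth there, with determinant $1$ and bounded derivative. It is a bijection that equals $S$ outside $\Lambda$, so $\tilde S(\Lambda)=S(\Lambda)$.

**Step 3** (Gluing). For small $\eta$, each lens $\Lambda$ lies within its two adjacent triangles, and the closures of different lenses meet only at vertices. Replace $\Psi_0$ by $T\circ\tilde S$ on each lens. The resulting map $\Psi$ is injective and has the same image as $\Psi_0$. Away from the vertices, it locally equals either an affine piece or one of the maps $T\circ\tilde S$. All the claims follow. ∎

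### B.2 Proof of Theorem 4.1

**Step 1** (Upper bound). By Lem. B.1, $\det Dh$ never vanishes. As $\Omega$ is connected, its sign is constant, so $\mathbb E|\det Dh|=|\mathbb E\det Dh|$. Formula (1), Jensen's inequality and Lem. B.2 give (i).

**Step 2** (Construction for the uniform law). Let $L\ge1$ and $b=2C_0\ge2$. Choose the integer $J\ge0$ with $b^J\le L<b^{J+1}$. Put $n_j=\lceil n/2^j\rceil$ and, for $1\le j\le J$,

$$
m_j=n_{j-1}-n_j\le n_j,\qquad k_j=\lfloor L/b^j\rfloor\ge1 .
$$

Define $F_j:(0,1)^{m_j}\times(0,1)^{n_j}\to(0,1)^{n_{j-1}}$ by

$$
F_j(v,z)=\Big(\big(\Psi(k_jv_i\bmod1,\ z_i)\big)_{i\le m_j},\ (z_i)_{i>m_j}\Big).
$$

Split $u\in Q$ as $(v^1,\dots,v^J,z^J)$, with block sizes $m_1,\dots,m_J,n_J$. Set $z^{j-1}=F_j(v^j,z^j)$ for $j=J,\dots,1$, and let $h_L(u)=z^0$. This map is smooth.

Let $u$ be uniform. Then the integer parts $\lfloor k_jv^j_i\rfloor$, the residues $k_jv^j_i\bmod 1$, and the coordinates of $z^J$ are all independent and uniform. By Lem. B.3 and induction, $z^0$ is uniform on $Q$ and is an injective function of the residues and $z^J$. So $h_L$ is a minimizer, and given $h_L(u)$, the input is uniform on $N=\prod_jk_j^{m_j}$ points.

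**Step 3** (Lipschitz constant). For tangent vectors, $|\dot z^{j-1}|\le C_0(k_j|\dot v^j|+|\dot z^j|)$. Therefore

$$
\|Dh_L\|\le C_0^J+\sum_{j=1}^JC_0^jk_j\le L\Big(2^{-J}+\sum_{j=1}^J2^{-j}\Big)=L.
$$

**Step 4** (Counting sheets). We have $k_j\ge L/b^{j+1}$ and $n_j-1\le(n-1)2^{-j}$. The second inequality gives

$$
\sum_{j=1}^Jjm_j=\sum_{j=0}^{J-1}(n_j-n_J)\le2(n-1)
$$

and

$$
(n_J-1)\log L\le(n-1)2^{-J}(J+1)\log b\le(n-1)\log b .
$$

Since $\sum_jm_j=n-n_J\le n-1$, it follows that

$$
\log N\ge(n-n_J)\log L-3(n-1)\log b\ge(n-1)\log(L/b^4).
$$

We take $C=b^4$.

**Step 5** (General densities). The vector $u=\mathbf d(\mathbf c)$ is uniform, so $h=h_{L/\ell}\circ\mathbf d$ is a minimizer with $\|Dh\|\le L$. Since $u$ is a function of $\mathbf c$, the conditional entropy of $\mathbf c$ given $h(\mathbf c)$ is at least that of $u$. This proves (ii). For the uniform law, $H(\mathbf c)=0$, $V(p)=2n$ and $\ell=1$, which gives the last display of the theorem. ∎

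### B.3 Proof of Theorem 4.2

After a change of coordinates, $\Omega=Q$. Uniform continuity of $Dh$ lets both $Dh$ and $h$ extend continuously to $K$. It suffices to prove the following statement, which Cor. 4.1 also uses.

> **(R)** *If $h:K\to K$ is $C^1$ up to the boundary and pushes a continuous positive density $p$ on $K$ to the uniform law, then $h$ is bijective and $Dh$ is everywhere invertible.*

By Lem. B.1 and continuity, $|\det Dh|\ge p>0$ on $K$. The points of each fiber are therefore isolated, so fibers are finite. The image $h(K)$ is compact and has full measure, so $h$ is onto. By compactness, all preimages of points near $y$ lie near $h^{-1}(y)$.

**Step 1** (Tangent cones). For $x\in K$, let $\dim x$ be the number of its coordinates that lie in $(0,1)$. Put

$$
T_x=\{v:\ v_l\ge0\text{ if }x_l=0,\ \ v_l\le0\text{ if }x_l=1\},\qquad \Gamma_x=Dh(x)\,T_x .
$$

The largest linear subspace in either cone has dimension $\dim x$. Since $h(K)\subseteq K$, we have $\Gamma_x\subseteq T_{h(x)}$. Hence

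$$
\dim x\le\dim h(x).\tag{2}
$$

We claim that for every $y\in K$,

$$
\sum_{x\in h^{-1}(y)}w(x)\mathbf 1_{\Gamma_x}=\mathbf 1_{T_y}\quad\text{a.e.},\qquad w=\frac p{|\det Dh|}>0.\tag{3}
$$

Indeed, for $\varphi\in C_c(\mathbb R^n)$, uniformity gives

$$
t^{-n}\int_K\varphi\Big(\frac{h(u)-y}t\Big)p(u)\,du=t^{-n}\int_K\varphi\Big(\frac{z-y}t\Big)dz .
$$

Because $Dh$ is invertible, for small $t$ the left integrand is supported within distance $O(t)$ of the finite fiber. Substitute $u=x+tv$ near each fiber point $x$, and let $t\downarrow0$. Dominated convergence yields $\sum_xw(x)\int_{\Gamma_x}\varphi=\int_{T_y}\varphi$, which is (3).

**Step 2** (Induction over faces). Let $U_k=\{x:\dim x=k\}$. Its connected components are the relatively open $k$-faces of $K$. We prove $h(U_k)\subseteq U_k$ by induction on $k=0,\dots,n-1$.

Assume this for all smaller dimensions. Together with (2), this shows that

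$$
E:=h^{-1}(U_k)=\{x\in U_k:\dim h(x)\le k\}.
$$

The set $\{\dim\le k\}$ is closed, so $E$ is closed in $U_k$. Step 3 shows that $E$ is also open in $U_k$. Then $E$ is a union of $k$-faces, each of which maps into a single $k$-face by connectedness. Since $h$ is onto, $h(E)=U_k$. So $E$ contains at least as many faces as $U_k$, and $E=U_k$.

**Step 3** ($E$ is open in $U_k$). Fix $x_0\in E$ and $y_0=h(x_0)$. After reflecting target coordinates, $T_{y_0}=\{v:v_l\ge0\text{ for }l\in I\}$ with $|I|=n-k$. Define the slightly larger cone

$$
W=\Big\{v:\ v_l\ge-\frac{|v|}{4n}\ \text{ for all }l\in I\Big\}.
$$

Let $y$ be close to $y_0$. Every $x\in h^{-1}(y)$ is close to some $x'\in h^{-1}(y_0)\subseteq U_k$, so $\dim x\ge k$. If $\dim x=k$, then $T_x=T_{x'}$. In that case, each $v\in\Gamma_x$ satisfies $Dh(x')Dh(x)^{-1}v\in T_{y_0}$. Continuity of $Dh$ puts this vector within $|v|/(4n)$ of $v$. Thus

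$$
\Gamma_x\subseteq W\quad\text{whenever }h(x)=y\text{ and }\dim x=k.\tag{4}
$$

Suppose, for contradiction, that some $x_1\in U_k$ has an image $y=h(x_1)$ this close to $y_0$, with $\dim y>k$. By (3),

$$
\Phi:=\sum_{h(x)=y,\ \dim x=k}w(x)\mathbf 1_{\Gamma_x}\ =\ \mathbf 1_{T_y}-\sum_{h(x)=y,\ \dim x>k}w(x)\mathbf 1_{\Gamma_x}\quad\text{a.e.}
$$

Each cone on the right contains a subspace of dimension greater than $k$. That subspace meets the $(n-k)$-dimensional coordinate space $\mathbb R^I$ nontrivially. So the $j$th cone on the right is invariant under translation by some nonzero $\tau_j\in\mathbb R^I$. The difference operators $\Delta_\tau\Phi(v)=\Phi(v+\tau)-\Phi(v)$ commute, and hence

$$
\Big(\prod_j\Delta_{\tau_j}\Big)\Phi=0\quad\text{a.e.}\tag{5}
$$

Choose $\xi\in[1,2]^I$ with $\xi\cdot\tau_j\ne0$ for all $j$, and put

$$
\psi(v)=e^{-\xi\cdot v_I}\,\mathbf 1\{|v_{I^c}|\le1\}.
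$$

For $v\in W$ with $|v_{I^c}|\le1$,

$$
\xi\cdot v_I\ \ge\ \sum_{l\in I}|v_l|-3\sum_{l\in I}(-v_l)_+\ \ge\ |v_I|-\tfrac34|v|\ \ge\ \tfrac14|v_I|-\tfrac34 .
$$

By (4), $\int\Phi\psi$ is therefore finite. It is positive because $\Phi\ge w(x_1)\mathbf 1_{\Gamma_{x_1}}$ and this cone has nonempty interior. For $\tau\in\mathbb R^I$ we have $\psi(v-\tau)=e^{\xi\cdot\tau}\psi(v)$. Integrating (5) against $\psi$ gives

$$
0=\prod_j\big(e^{\xi\cdot\tau_j}-1\big)\int\Phi\psi ,
$$

although every factor is nonzero. Hence all points of $U_k$ near $x_0$ lie in $E$.

**Step 4** (Global invertibility). Step 2 gives $h(\partial K)\subseteq\partial K$, and (2) gives $h(Q)\subseteq Q$. Thus $h:Q\to Q$ is a proper local diffeomorphism, and therefore a covering map. Since $Q$ is connected and simply connected, it is a diffeomorphism.

Finally, let $y\in\partial K$, and choose disjoint relatively open neighborhoods of its preimages. For a small ball $B$ around $y$, the set $h^{-1}(B\cap Q)$ lies in their union and meets each of them. It is connected, being homeomorphic to the convex set $B\cap Q$. So $y$ has only one preimage. This proves (R). ∎

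### B.4 Proof of Corollary 4.1

Suppose the claim fails for some $M,\delta$. Then there are admissible encoder pairs with loss tending to $0$ and no suitable $R$. By Arzelà–Ascoli, a subsequence of $(f_x\circ g_x,\ f_t\circ g_t)$ converges in $C^1$ on the closed boxes to a pair $(h_x,h_t)$.

Each term of the loss tends to $0$. By Pinsker's inequality and uniform convergence, $h_x(\mathbf s,\mathbf m_x)$ is uniform and the limiting representations agree a.s. Continuity and full support then give, for each perturbation set $A$ of positive probability and for all arguments,

$$
h_x(\mathbf s,\mathbf m_x)=h_t\big((\mathbf s_{\mathbb I_\theta\setminus A},\tilde{\mathbf s}_A),\mathbf m_t\big).
$$

Taking $\tilde{\mathbf s}_A=\mathbf s_A$ shows that both maps equal one function of the selected coordinates. Varying $\tilde{\mathbf s}_A$ shows that this function ignores the coordinates in $A$. These sets cover $\mathbb I_\rho$, so both maps equal $h(\mathbf c)$ for one $C^1$ map $h:\overline\Omega\to K$.

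By (R), $h$ is a homeomorphism. Its inverse is uniformly continuous, so $R=h^{-1}$ works for all late terms of the subsequence. This is a contradiction. ∎

### B.5 Proof of Corollary 4.2

The coordinatewise CDF map makes every summand zero, so a global minimizer minimizes each summand. By Fact 3.1 and continuity, $h(\mathbf s)$ is uniform and $h_{I_a}$ depends only on $\mathbf s_{I_a}$. Hence $\partial h_i/\partial s_j=0$ unless $\pi(i)\subseteq\pi(j)$.

Group the indices by pattern into classes $B_1,\dots,B_r$, in order of nonincreasing pattern size. Then $Dh$ is block lower triangular. By Lem. B.1, the determinants $\sigma_q$ of its diagonal blocks never vanish, so each has constant sign.

Apply Lem. B.2 to $\mathbf s_{B_q}\mapsto h_{B_q}(\mathbf s)$ with the other variables fixed. By independence, $\mathbb E|\sigma_q|=O(L^{|B_q|-1})$. Formula (1) and Jensen's inequality give

$$
\operatorname{Amb}(h)\le H(\mathbf s)+\sum_q\log\mathbb E|\sigma_q|\le(n-r)\log L+O(1).
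$$

For the converse, a one-dimensional density of finite variation is bounded, so the CDFs are Lipschitz. Apply Thm. 4.1(ii) separately to each class. Every $I_a$ is a union of classes, so the product map minimizes every summand. It has Jacobian norm at most $L$ and ambiguity at least $(n-r)\log L-O(1)$. In particular, some minimizer is not injective when $r<n$.

If $r=n$, then $h$ is triangular on a product of intervals, and each $h_i$ is strictly monotone in $s_i$. So $h$ is injective.

Finally, $r\le2^m$. For $m=\lceil\log_2n\rceil$, let $I_a$ consist of those $i$ for which the $a$th binary digit of $i-1$ is $1$. This gives $r=n$. ∎

### B.6 Proof of Example 5.3

The map $h(u)=\Psi(2u_1\bmod1,\ u_2)$ preserves the uniform law on the square and is a.e. two-to-one. Its derivative is bounded and extends continuously to the boundary outside a finite set $Z$.

In small disjoint disks about the points $q\in Z$, set $\chi(q+v)=q+\vartheta(|v|^2)v$. Here $\vartheta$ is smooth and nondecreasing, with $\vartheta(t)=t$ near $0$ and $\vartheta=1$ near the edge of the disk. Let $\chi$ be the identity elsewhere. The square is a cone near each $q$, so $\chi$ is a smooth homeomorphism of the closed square. Its derivative is zero on $Z$ and invertible elsewhere.

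The density $p=\det D\chi$ is smooth and vanishes only on $Z$, so its Darmois map is smooth on the open square. The map $\chi$ pushes $p$ to the uniform law. Hence $h\circ\chi$ is an a.e. two-to-one minimizer. Its derivative tends to $0$ at $Z$, and is therefore continuous on the closed square. ∎

## C Scope and Limitations

As in [1], the results concern the population alignment–entropy objective with the correct encoding size, rather than the finite-batch contrastive loss. Derivative bounds are measured in latent coordinates. First-derivative bounds transfer to the encoders up to the bi-Lipschitz constants of the generators, when those are finite. Thm. 4.1 concerns exact minimizers, and we have not optimized $C$. The tolerance in Cor. 4.1 comes from compactness, and we do not give its dependence on $M$, $\delta$ or $n$.
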